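# Below the Clustering Threshold: Minimax Rates for Two-Class Latent Class Graphical Models with Bounded Blocks

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee and Gu (2026) learn the shared block structure of a latent class graphical model after classifying every individual correctly. We determine what can be learned when the classes are too weakly separated to be found. Consider $N$ individuals, $J$ ordinal items, two classes, bounded parameters and blocks of bounded size. Suppose the class separation has known order $D$, larger than a constant, and put $s=ND^4/J$. When $s$ is below a small constant, the minimax entry-wise error for the class-specific correlations and the weakest correlation permitting exact block recovery have the respective orders

$$\Big(\frac{\log J}{Ns}\Big)^{1/4}+(Ns^2)^{-1/6}\qquad\text{and}\qquad\Big(\frac{\log J}{Ns}\Big)^{1/4}+(Ns^2)^{-1/3}.$$

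Rates are capped at one and refer to a fixed confidence level. When $s$ exceeds a large constant, both become $\sqrt{\log J/N}$. If the classes are known to be equally likely, the exponents $1/6$ and $1/3$ become $1/4$ and $1/2$. A polynomial-time estimator attains all these rates. With three or more classes that are only assumed to be pairwise separated, block recovery is impossible for small $s$, even at constant correlation.

## 1 Introduction

Latent class models explain association among categorical responses by an unobserved class label. In surveys and genotype data, some association remains within each class. Lee and Gu (2026) model it by a Gaussian copula whose class-specific correlation matrices share an unknown block partition. Their method clusters the individuals, estimates correlations within each cluster, and thresholds the estimates. For two classes and bounded blocks, it estimates correlations and recovers blocks at the scale $\sqrt{\log J/N}$. The guarantee requires $D^2\gtrsim\log N+J/N$ and a singular value condition.

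These conditions make the clustering exact, and Lee and Gu ask what survives under weaker recovery. The question is most serious when $s=ND^4/J$ is small, because clustering can then fail altogether (Banks et al., 2018). Two difficulties arise from the model itself. Correlations of opposite signs can cancel when the classes are pooled. Conversely, two conditionally independent items look dependent when both respond to the class. Work on weak latent factors does not give optimal rates for this situation (see Supplement A).

We find the cost of both difficulties for two classes and bounded blocks, under the assumptions of Section 2.2. The table gives the rates for unknown class proportions and $J$ polynomial in $N$, omitting logarithms. Here $s_0<s_1$ are constants.

| Class signal | Correlation needed for block recovery | Entry-wise estimation error |
|---|---|---|
| $s\ge s_1$ | $N^{-1/2}$ | $N^{-1/2}$ |
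| $N^{-1/5}\le s\le s_0$ | $(Ns)^{-1/4}$ | $(Ns^2)^{-1/6}$ |
| $N^{-1/2}\le s\le N^{-1/5}$ | $(Ns^2)^{-1/3}$ | $(Ns^2)^{-1/6}$ |
| $s\le N^{-1/2}$ | $1$ | $1$ |

The last three rows are our main contribution, and they have three consequences. First, the rates of Lee and Gu end abruptly: reducing $D$ by a constant factor changes the optimal error from $N^{-1/2}$ to $N^{-1/6}$. Second, consistency persists far beyond this point, exactly as long as $D^4\gg J/N^{3/2}$. At constant separation it needs $N\gg J^{2/3}$ individuals, whereas clustering needs $N\gtrsim J$. Third, block recovery becomes polynomially easier than estimation, so its optimal condition cannot be deduced from an entry-wise error bound.

The main lower bound compares two mixtures that are both easily distinguished from noise. We reduce the high-dimensional data, in total variation, to one scalar Gaussian observation per individual, and then match moments. The upper bound uses a single item, or a product of two items, as a noisy class label.

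Section 2 sets up the model. Section 3 states the lower bounds. Section 4 gives the estimator and the main theorem, and Section 5 discusses what remains open. All proofs are in the Supplement.

**Notation.** Write $[n]=\{1,\dots,n\}$. The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_{\max}$ is the largest absolute entry. Let $\phi_2(\cdot,\cdot;u)$ be the standard bivariate normal density with correlation $u$. Unless stated otherwise, $c$, $C$ and the constants in $\lesssim$, $\asymp$, $O(\cdot)$ depend only on $K,C_{\max},B,M,\delta_1,\delta_2,\delta_3,\alpha$, defined below.

## 2 Model Setup

### 2.1 Block-dependent latent class models

We observe $N$ independent copies of a response vector $R=(R_1,\dots,R_J)$. An individual has class $Z=k\in[K]$ with probability $\pi_k$. Given $Z=k$, draw $X\sim\mathcal N(0,\Sigma_k)$ for a correlation matrix $\Sigma_k$, and set

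$$R_j=a\iff\Delta_{j,a-1,k}\le X_j<\Delta_{j,a,k},\qquad a\in[C_j].$$

The outer thresholds are $\pm\infty$, and $\Delta_k$ collects the finite ones.

For a pair of items $e=\{j,j'\}$, let $\sigma_{e,k}$ be the corresponding entry of $\Sigma_k$, and put $\bar\sigma_e=\max_k|\sigma_{e,k}|$. The *blocks* are the connected components of the graph $\{e:\bar\sigma_e>0\}$. Different blocks are independent given $Z$.

We use the identity of Plackett (1954):

$$\operatorname{Cov}\big(\mathbb I(R_j\le a),\mathbb I(R_{j'}\le a')\mid Z=k\big)=\int_0^{\sigma_{e,k}}\phi_2(\Delta_{j,a,k},\Delta_{j',a',k};u)\,du.\tag{1}$$

### 2.2 Assumptions

The first assumption is that of Lee and Gu. It makes the integrand in (1) of order one.

**Assumption 1 (Bounded parameters).** We have $2\le C_j\le C_{\max}$, $\bar\sigma_e\le1-\delta_1$ and $\pi_k\ge\delta_3/K$. Finite thresholds lie in $[-M,M]$, and consecutive ones differ by at least $\delta_2$. Here $\delta_1\in(0,1)$ and $\delta_3\in(0,1]$.

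**Assumption 2 (Bounded blocks).** Every block has at most $B$ items, where $B\ge2$ is fixed.

**Assumption 3 (Separation).** For a known $D\in[D_0,M\sqrt J]$, where $D_0$ is a sufficiently large constant,

$$D\le\min_{k\ne k'}\|\Delta_k-\Delta_{k'}\|\le2D.$$

Let $\mathcal P$ be the set of models satisfying these assumptions. Let $\mathcal P(\epsilon)$ be the subset in which every block is connected by pairs with $\bar\sigma_e>\epsilon$. This is the signal condition of Lee and Gu.

Fix $\alpha\in(0,1/2)$ and allow randomized estimators. We study two quantities.

- $\epsilon^*$ is the infimum of those $\epsilon$ for which some estimator returns the exact block partition with probability at least $1-\alpha$ throughout $\mathcal P(\epsilon)$.
- $\rho^*$ is the infimum of those $\rho$ for which some estimator achieves $\max_k\|\hat\Sigma_k-\Sigma_k\|_{\max}\le\rho$, up to relabeling the classes, with probability at least $1-\alpha$ throughout $\mathcal P$.

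Both are at most $1-\delta_1$, and thresholding gives $\epsilon^*\le2\rho^*$.

Put $s=ND^4/J$ and $\tau=\sqrt{\log J/N}$. Let $s_0$ be a small constant and $s_1$ a large one. Set $d=3$ if $\delta_3<1$. Set $d=2$ if $\delta_3=1$, which forces equal class proportions. Define

$$(r_1,r_2)=\begin{cases}\Big(\big(\tfrac{\log J}{Ns}\big)^{1/4},\ (s\sqrt N)^{-1/d}\Big),&s<s_1,\\[4pt](\tau,\ 0),&s\ge s_1.\end{cases}$$

**Remark 1.** Some lower bound on $D$ is needed. Suppose $D\le2M$. Give one binary item thresholds $\pm D/2$ in two equally likely classes, and give a second binary item threshold zero. Let their correlation be $\pm\sigma$, and let all other items be singletons unrelated to the class. By (1), the law of $R$ does not depend on $\sigma$.

## 3 Lower Bounds

The first bound comes from cancellation. One unknown pair has opposite correlations in the two classes, so it can be found only through the other items.

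**Proposition 1.** *Let $K=2$ and let Assumptions 1–3 hold. If $s\le s_0$ or $s\ge s_1$, then $\epsilon^*\gtrsim1\wedge r_1$.*

The second bound comes from uncertainty about the classes themselves. It holds even if the pair of interest is known.

**Proposition 2.** *Let $K=2$ and let Assumptions 1–3 hold. If $s\le s_0$, then $\rho^*\gtrsim1\wedge r_2$ and $\epsilon^*\gtrsim1\wedge r_2^2$.*

To interpret the exponent, suppose that an observed variable has correlation $a$ with the class. A linear score trained to predict it from the other items has correlation about $\theta=a\sqrt s$ with the class. Class imbalance first appears in the third moment of the variable and two such scores, which has size $a\theta^2=a^3s$. This is below the sampling error when $a\ll(s\sqrt N)^{-1/3}$. The proof shows that no other statistic does better.

With a third class, cancellation can be complete.

**Proposition 3.** *Let $K\ge3$ be fixed and let Assumptions 1–3 hold. If $s\le s_0$, then $\epsilon^*=1-\delta_1$.*

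Thus even the largest permitted correlation is insufficient. The threshold vectors in this example are collinear, so it does not address $K\ge3$ under an additional singular value condition.

## 4 Estimation Method with Matching Guarantees

Throughout this section, $K=2$ and Assumptions 1–3 hold. We may suppose that $r_1$ is below a small constant. Otherwise, identity matrices and singleton blocks already satisfy the final guarantee.

Let $Y$ be the vector of indicators $\mathbb I(R_j\le a)$, $a<C_{\max}$. Put $I_j=\mathbb I(R_j=1)$ and $I_e=I_jI_{j'}$. Let $\mathcal F$ consist of the coordinates of $Y$ and all the $I_e$.

Standardize the label as $\xi=\xi_Z$, where $\xi_1=\sqrt{\pi_2/\pi_1}$ and $\xi_2=-\sqrt{\pi_1/\pi_2}$. The *loading* of a statistic $f$ is $\lambda(f)=\mathbb E[f\xi]$, so that

$$\mathbb E[f\mid Z=k]=\mathbb Ef+\lambda(f)\xi_k.\tag{2}$$

Write $\mu=\mathbb E[Y\xi]$ and $\lambda_*=\max_{f\in\mathcal F}|\lambda(f)|$.

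Split the sample into seven folds, each containing $n=\lfloor N/28\rfloor$ quadruples of individuals. Superscripts in the next display index the members of a quadruple. We estimate means, covariances and third central moments without bias by averaging over a fold:

$$\hat m(f)=\operatorname{avg}f^1,\qquad\widehat{\operatorname{Cov}}(f,U)=\tfrac12\operatorname{avg}(f^1-f^2)(U^1-U^2),$$

$$\widehat{\operatorname{Cum}}(f,U,U')=\operatorname{avg}(f^1-f^2)(U^1-U^3)(U'^1-U'^4).$$

We repeatedly assign items to groups independently and uniformly at random. For a vector $w$, let $w_g$ be $w$ with all coordinates outside group $g$ set to zero. A block meets few groups, so a median over groups removes its influence. Put $H=12B+1$, and let $A_1,\dots,A_6$ be large constants chosen in that order.

### 4.1 Step 1: Building noisy proxies for the class

Suppose first that $s<s_1$. Form $H$ random groups, and let $\hat v^{(i)}(f)=\widehat{\operatorname{Cov}}(f,Y)$ on fold $i$. Choose $f_0\in\mathcal F$ to maximize

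$$T(f)=D^{-2}\operatorname{med}_g\big\langle\hat v^{(1)}_g(f),\hat v^{(2)}_g(f)\big\rangle.$$

If $T(f_0)\le A_1r_1^2$, *stop early*. Otherwise set

$$w^{(i)}=\frac{\hat v^{(i)}(f_0)}{D^2\sqrt{T(f_0)}},\qquad i=3,4,5.$$

For $s\ge s_1$, a standard spectral construction suffices. On fold $i\in\{3,4,5\}$, let $\tilde Y$ have the $n$ rows $Y^1-Y^2$. Let $\hat u$ be a top unit eigenvector of $\mathcal H(\tilde Y\tilde Y^\top)$, where $\mathcal H$ deletes the diagonal. Set $w^{(i)}=\tilde Y^\top\hat u/(\sqrt nD^2)$.

**Proposition 4.** *With probability at least $1-\alpha/4$, either the method stops early and $\lambda_*\lesssim r_1$, or each $w=w^{(i)}$ satisfies*

$$|\langle w,\mu\rangle|\asymp1,\qquad\sum_lw_l^2\mu_l^2\lesssim D^{-2},\qquad\|w\|\lesssim Q.\tag{3}$$

*Here $Q=1/(\lambda_*\sqrt s)$ if $s<s_1$, and $Q=1$ otherwise. In the second alternative, $1\lesssim Q\lesssim r_1/\tau$.*

### 4.2 Step 2: Estimating all loadings up to one scale

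Form $H$ new random groups. On fold 6, compute $\hat m(f)$ and

$$L_g(f)=\widehat{\operatorname{Cov}}\big(f,\langle w^{(3)}_g,Y\rangle\big).$$

Let $f_1\in\mathcal F$ maximize $\operatorname{med}_g|L_g(f)|$, and call the maximum $\nu$. If $\nu\le A_2r_1$, stop early. Otherwise, with the convention $x/0=0$, put

$$\hat\lambda(f)=\nu\operatorname{med}_g\frac{L_g(f)}{L_g(f_1)}.$$

**Proposition 5.** *With probability at least $1-\alpha/2$, the conclusion of Proposition 4 holds together with one of the following. Either the method has stopped early and $\lambda_*\lesssim r_1$, or*

$$\nu\asymp|\lambda(f_1)|\asymp\lambda_*\gtrsim r_1,\qquad\max_{f\in\mathcal F}|\hat\lambda(f)-\omega\lambda(f)|\lesssim r_1,\qquad\omega:=\nu/\lambda(f_1).$$

By (2), only the two numbers $\xi_k/\omega$ remain unknown. One lies in $\mathcal X_+=[1/A_3,A_3]$ and the other in $\mathcal X_-=-\mathcal X_+$.

### 4.3 Step 3: Calibrating the classes and learning the blocks

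Define $\hat m_x(f)=\hat m(f)+x\hat\lambda(f)$ and the candidate within-class covariance

$$\hat q_e(x)=\hat m_x(I_e)-\hat m_x(I_j)\hat m_x(I_{j'}).$$

**(a) Preliminary partition.** For each sign, choose $x'_\pm\in\mathcal X_\pm$ so that the graph $\{e:|\hat q_e(x'_\pm)|>A_4r_1\}$ has maximum degree less than $B$. Choose arbitrarily if this is impossible. Call the connected components of $\Gamma=\{e:\max_\pm|\hat q_e(x'_\pm)|>A_5r_1\}$ *cells*.

**(b) Calibration.** Assign whole cells at random to $2H$ groups. For $g\in[H]$, put $U_g=\langle w^{(4)}_{2g-1},Y\rangle$ and $U'_g=\langle w^{(5)}_{2g},Y\rangle$. On fold 7, compute

$$\hat h_g(x)=\widehat{\operatorname{Cov}}(U_g,U'_g)\,x^2-\frac{\widehat{\operatorname{Cum}}(f_1,U_g,U'_g)}{\nu}\,x-\frac{\widehat{\operatorname{Cov}}(f_1,U_g)\widehat{\operatorname{Cov}}(f_1,U'_g)}{\nu^2}.$$

Omit the linear term if $\delta_3=1$. Let $\hat x_\pm$ minimize $\operatorname{med}_g|\hat h_g(x)|$ over $\mathcal X_\pm$.

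**(c) Output.** Return the connected components of

$$\big\{e:\max_\pm|\hat q_e(\hat x_\pm)|>A_6(r_1+r_2^2)\big\}.$$

For each pair and sign, choose two thresholds in $[-M,M]$ and a correlation $|\hat\sigma_{e,\pm}|\le1-\delta_1$ whose implied means of $(I_j,I_{j'},I_e)$ are closest to those given by $\hat m_{\hat x_\pm}$. After an early stop, run only part (c), with $\hat\lambda=0$.

The method takes polynomial time. The searches in (a) and (b) are one-dimensional and piecewise quadratic, and a grid of mesh $\tau$ suffices in (c).

**Proposition 6.** *With probability at least $1-\alpha$, the estimates satisfy $\max_k\|\hat\Sigma_k-\Sigma_k\|_{\max}\lesssim r_1+r_2$, up to relabeling. On the same event, the partition is exact if the model belongs to $\mathcal P(\epsilon)$ with $\epsilon\ge C(r_1+r_2^2)$.*

Propositions 1, 2 and 6, together with $\epsilon^*\le2\rho^*$, give the main result.

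**Theorem 1.** *Let $K=2$ and let Assumptions 1–3 hold. There are constants $0<s_0<s_1$ such that, whenever $s\le s_0$ or $s\ge s_1$,*

$$\rho^*\asymp1\wedge(r_1+r_2),\qquad\epsilon^*\asymp1\wedge(r_1+r_2^2).$$

*The upper bounds hold for every $s$ and are attained in polynomial time. In particular, if $N\to\infty$ and $\log J\lesssim\sqrt N$, then each of $\rho^*$ and $\epsilon^*$ tends to zero if and only if $N^{3/2}D^4/J\to\infty$.*

## 5 Discussion

For two classes and bounded blocks, Theorem 1 shows how far the covariance and block guarantees of Lee and Gu can be extended. Given $D\ge D_0$, their rates remain attainable down to $D^4\asymp J/N$. Below that scale, the optimal exponents change.

Several questions remain open. The transition is located only within the window $(s_0,s_1)$, and we do not track the dependence on the block size or the confidence level. The estimator uses the order of $D$, so adaptation is also open. Finally, Proposition 3 shows that an extension to more classes needs a condition beyond pairwise separation.

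## References

- Allman, E., Matias, C. and Rhodes, J. (2009). Identifiability of parameters in latent structure models with many observed variables. *Ann. Statist.* 37.
- Anandkumar, A., Hsu, D. and Kakade, S. (2012). A method of moments for mixture models and hidden Markov models. *COLT*.
- Baik, J., Ben Arous, G. and Péché, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.* 33.
- Banks, J., Moore, C., Vershynin, R., Verzelen, N. and Xu, J. (2018). Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. *IEEE Trans. Inform. Theory* 64.
- Bayati, M. and Montanari, A. (2011). The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inform. Theory* 57.
- Bolthausen, E. (2014). An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.* 325.
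- Chen, S. X. and Qin, Y.-L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. *Ann. Statist.* 38.
- Fan, J., Yan, Y. and Zheng, Y. (2024). When can weak latent factors be statistically inferred? arXiv:2407.03616.
- Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *Ann. Statist.* 46.
- Jaffe, A., Fetaya, E., Nadler, B., Jiang, T. and Kluger, Y. (2016). Unsupervised ensemble learning with dependent classifiers. *AISTATS*.
- Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *NeurIPS*.
- Lee, S. and Gu, Y. (2026). Beyond local independence: High-dimensional latent class graphical models with shared block structure. arXiv:2606.29631.
- Lyu, Z. and Gu, Y. (2025). Spectral clustering with likelihood refinement for high-dimensional latent class recovery. arXiv:2506.07167.
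- Miolane, L. (2018). Phase transitions in spiked matrix estimation: information-theoretic analysis. arXiv:1806.04343.
- Ndaoud, M. (2022). Sharp optimal recovery in the two component Gaussian mixture model. *Ann. Statist.* 50.
- Plackett, R. L. (1954). A reduction formula for normal multivariate integrals. *Biometrika* 41.
- Shah, R., Frot, B., Thanei, G.-A. and Meinshausen, N. (2018). RSVP-graphs: Fast high-dimensional covariance matrix estimation under latent confounding. arXiv:1811.01076.
- Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* 48.

# Supplement

Section A discusses related work. Section B proves the propositions, and Section C proves the lemmas they use.

## A Additional Related Work

**Clustering thresholds.** The scale $s\asymp1$ is that of the spectral transition of Baik et al. (2005). Banks et al. (2018) prove impossibility results for Gaussian clustering at this scale, and our Lemma 1 adapts their second moment calculation. The diagonal deletion in Step 1 follows Ndaoud (2022). Lyu and Gu (2025) obtain optimal clustering errors under local independence. These works target the classes or their means, rather than dependence within classes.

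**Weak confounding.** Fan et al. (2024) estimate idiosyncratic covariances under weak factors, but require a signal above the spectral threshold. Shah et al. (2018) allow confounding of any strength and give upper bounds for a covariance matrix up to scale. Neither treats covariances that change with the latent variable.

**Moment methods.** Identification from three conditionally independent views is classical (Allman et al., 2009; Anandkumar et al., 2012). Jaffe et al. (2016) use covariance structure to find dependent groups in a two-class model. The statistic $T$ is related to those of Chen and Qin (2010) and Kong and Valiant (2018), which measure signals too weak to estimate.

**Lower bound techniques.** The exponent $1/6$ also occurs for one-dimensional mixtures with merging components (Heinrich and Kahn, 2018; Wu and Yang, 2020). Here the components stay well separated. The last step of Lemma 2 is the Hermite bound used by Wu and Yang. Its recursive construction is inspired by approximate message passing (Bayati and Montanari, 2011; Bolthausen, 2014). Scalar channel descriptions of spiked matrices are known for normalized mutual information (Miolane, 2018), whereas we need a comparison in total variation.

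## B Proof of Main Results

### B.1 Proof of results from Section 3

All items in this subsection are binary and coded $\pm1$. Each class receives a bounded score, and the smallest gap between scores lies in $[2,2\sqrt2]$. Let $t_i$ be the score of individual $i$.

Some items are *focal*. Their responses are denoted by $\mathbf y$, and at most two of them have nonzero thresholds. The other $p\ge J/2$ items are singleton blocks. Draw $b\sim\mathcal N(0,I_p)$, put $v=0.36D^2/p$, and give the $l$th such item the threshold $-\sqrt v\,b_l$ times the class score. Their responses are the signs of

$$W=\sqrt v\,tb^\top+G,$$

where $G$ is an $N\times p$ standard Gaussian matrix. For $s\le1/2$,

$$Npv^2\le s,\qquad Nv\le s,\qquad N\le p,\qquad v\le J^{-1/2}.\tag{4}$$

Now $J\ge D_0^2/M^2$ is large, $\sqrt v\|b\|$ concentrates at $0.6D$, and $\sqrt v\|b\|_\infty$ is small. The focal items add only $O(1)$ to the separation. Hence the threshold bound and Assumption 3 hold with prior probability as close to one as we wish. It suffices to show that every procedure based on $(\mathbf y,W)$ has average error exceeding $\alpha$ by a fixed margin.

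**Lemma 1.** *Let $x\in\mathbb R^N$ have independent entries and be independent of $(b,G)$. Suppose its mean $m$ satisfies $|x_i-m_i|\le A$ and $\|m\|^2\le A^2N$. If $0\le v'\le2v$ and $s$ is small enough in terms of $A$, then*

$$\operatorname{KL}\big(\sqrt{v'}\,xb^\top+G\,\big\|\,G\big)\le C_A\,s\,(1+\|m\|^4/N).$$

**Lemma 2.** *Consider two laws for the i.i.d. pairs $(\mathbf y_i,t_i)$, with $|t_i|\le2$. Suppose they give the same law of $\mathbf y_i$ and the same conditional mean $\eta_i=\mathbb E[t_i\mid\mathbf y_i]$. Suppose also that, under both laws,*

$$|\eta_i|\le h,\qquad|\operatorname{Var}(t_i\mid\mathbf y_i)-1|\le h',$$

*where $h,h'\in(0,1]$. For each $\delta>0$ there is $C_\delta$ such that, if $s\le1/C_\delta$, the two laws of $(\mathbf y,W)$ have total variation distance at most*

$$\delta+C_\delta\,s\sqrt N\,h^2(h+h').$$

By (1), two items with zero thresholds and latent correlation $\sin(\pi u/2)$ have joint probabilities $(1+uyy')/4$.

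**Proof of Proposition 1.** Use equally likely scores $\pm1$ and $\lfloor J/4\rfloor$ focal pairs with zero thresholds. Under hypothesis $j$, pair $j$ has conditional law $(1+a\,t\,yy')/4$, and all other focal items are singletons. Take $a=c(1\wedge r_1)$ with $c$ small. The active pair has $\bar\sigma_e=\sin(\pi a/2)\in(a,1-\delta_1]$.

Suppose $s\le s_0$. Under every hypothesis, $\mathbf y$ is uniform. Given $\mathbf y$, the scores are independent with means $\pm a$. By Lemma 1, the divergence from the law of independent $(\mathbf y,G)$ is at most

$$C(s+Nsa^4)\le C(s_0+c^4\log J).$$

Fano's inequality gives average error at least $3/4$ when $c$ is small and $J$ is large.

Suppose $s\ge s_1$. Instead give the nonfocal items the fixed thresholds $\mp D/(2\sqrt p)$. These lie in $[-M,M]$ and give separation $D$. Even with the labels revealed, the divergence from the model with no active pair is at most $Na^2\le c^2\log J$. Fano's inequality applies again. ∎

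**Proof of Proposition 2.** We define two score distributions. Under $P_0$, the score has two values, mean zero, variance one and third moment $\kappa$. Thus $t^2=1+\kappa t$.

- If $\delta_3<1$, fix $\kappa\in(0,1]$ so that both class probabilities are at least $\delta_3/2$. Under $P_1$, let $t$ be uniform on $\{\pm1\}$.
- If $\delta_3=1$, take $\kappa=0$. Under $P_1$, let $t$ be uniform on $\{\pm\sqrt2\}$.

Put $\tilde t=t/\operatorname{Var}(t)$ and $a=c(1\wedge r_2)$. Use one focal pair, with either of the conditional laws

$$4\,\mathbb P(y,y'\mid t)=1+a\tilde t\,yy',\tag{5}$$

$$4\,\mathbb P(y,y'\mid t)=1+a\tilde t(y+y')+a^2(1+\kappa\tilde t)yy'.\tag{6}$$

Both are affine in $\tilde t$. Under both hypotheses, $\mathbb Et=0$ and $\mathbb E[t\tilde t]=1$. So, for either choice, $P_0$ and $P_1$ give the same law of $(y,y')$ and the same $\eta$. Moreover, $|\eta|\le4a$ for small $a$.

The conditional variance of $t$ is $1+\kappa\eta-\eta^2$ under $P_0$. Under $P_1$ it is $1-\eta^2$ or $2-\eta^2$. Apply Lemma 2 with $h=4a$, taking $h'=8a$ if $\delta_3<1$ and $h'=1$ otherwise. The total variation distance is at most

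$$\delta+CC_\delta\,s\sqrt N a^d\le2\delta$$

for small $c$. Take $\delta<1/2-\alpha$. Every test then has average error at least $1/2-\delta>\alpha$.

Under (5), $\bar\sigma_e=\sin(\frac\pi2a\max|\tilde t|)$. The value of $\max|\tilde t|$ differs between the hypotheses by a positive constant, so the two values of $\bar\sigma_e$ differ by order $a$. This gives $\rho^*\gtrsim a$.

Under (6) and $P_0$, the conditional law is $(1+aty)(1+aty')/4$, so the items are singletons. Under $P_1$, their conditional means are $a\tilde t$ and their conditional covariance is

$$a^2(1+\kappa\tilde t-\tilde t^2)=\begin{cases}\pm\kappa a^2,&\delta_3<1,\\a^2/2,&\delta_3=1.\end{cases}$$

By (1) and the intermediate value theorem, this table arises from thresholds of size $O(a)$ and latent correlations of magnitude $\asymp a^2$. The two items therefore form a block, which gives $\epsilon^*\gtrsim a^2$. ∎

**Proof of Proposition 3.** Use the equally likely scores $2k-K-1$ and $\lfloor J/4\rfloor$ focal pairs with zero thresholds. Give the active pair the conditional law $(1+u(t)yy')/4$, where $u(t)$ is proportional to $t^2-\mathbb Et^2$. This function is nonzero because $K\ge3$. Scale it so that $\bar\sigma_e=1-\delta_1$.

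Since $\mathbb Eu(t)=\mathbb E[tu(t)]=0$, the responses $\mathbf y$ are uniform and $\mathbb E[t_i\mid\mathbf y]=0$. Lemma 1 bounds the divergence from independent $(\mathbf y,G)$ by $Cs$. Fano's inequality rules out recovery for every $\epsilon<1-\delta_1$. For $\epsilon\ge1-\delta_1$, all blocks are singletons and recovery is trivial. ∎

### B.2 Proof of results from Section 4

Each nonzero coordinate of $\mu$ is $\sqrt{\pi_1\pi_2}$ times the difference of the normal distribution function at two corresponding thresholds. Hence $\|\mu\|\asymp D$. Also $\|\mu\|_\infty\le\lambda_*\le1$.

Write $Y-\mathbb EY=\xi\mu+E$. Given $Z$, the vector $E$ is centered and bounded, with independent blocks of bounded size. So $\langle w,Y-\mathbb EY\rangle$ has sub-Gaussian norm $O(\|w\|+|\langle w,\mu\rangle|)$. For fixed $w$ and $f\in\mathcal F$, it follows that with probability $1-O(J^{-4})$,

$$\big|(\widehat{\operatorname{Cov}}-\operatorname{Cov})(f,\langle w,Y\rangle)\big|\lesssim\tau\big(\|w\|+|\langle w,\mu\rangle|\big),\qquad|\hat m(f)-\mathbb Ef|\lesssim\tau.\tag{7}$$

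We use (7) only $O(J^2)$ times, always with $w$ independent of the current fold.

Call a group *clean for $f$* if it avoids the blocks on which $f$ depends. For such a group, $\operatorname{Cov}(f,Y_g)=\lambda(f)\mu_g$. At most $2B$ groups are not clean for a given $f\in\mathcal F$.

**Lemma 3.** *Suppose $w$ satisfies the first two conditions in (3). Partition the items into sets of bounded size, and assign these sets at random to a fixed number of groups. With probability $1-O(D^{-2})$, every group satisfies $|\langle w_g,\mu\rangle|\asymp1$.*

**Lemma 4.** *On any fold, write the difference matrix as $\tilde Y=\tilde\xi\mu^\top+\tilde E$. With probability $1-O(e^{-cn})$,*

$$\|\tilde\xi\|^2\asymp n,\quad\|\tilde E\mu\|\lesssim\sqrt nD,\quad\|\mathcal H(\tilde E\tilde E^\top)\|\lesssim n+\sqrt{nJ},\quad\|\tilde Y\|\lesssim\sqrt nD+\sqrt J.$$

All our uses of (7) and these lemmas have total failure probability $O(J^{-1}+D^{-2}+e^{-cn})$. This is below $\alpha/4$, since $D_0$ is large and $\tau\lesssim r_1$ is small. The implied constants do not depend on $D_0$.

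**Proof of Proposition 4.** *Case $s<s_1$.* Lemma 4 gives, simultaneously for all $f$,

$$\|\hat v^{(i)}(f)\|\le\|\tilde Y\|/\sqrt n\lesssim D+\sqrt{J/N}\lesssim D^2/\sqrt s.\tag{8}$$

For a clean group, (7) on fold 1 gives

$$\langle\hat v_g^{(1)}(f),\mu\rangle=\lambda(f)\|\mu_g\|^2+O(\tau D^2).$$

Apply (7) on fold 2 with $w=\hat v^{(1)}_g(f)$. Since $\tau/\sqrt s=r_1^2$,

$$\langle\hat v_g^{(1)}(f),\hat v_g^{(2)}(f)\rangle=\lambda(f)^2\|\mu_g\|^2+O(D^2r_1^2).$$

Lemma 3, applied to $\mu/D^2$, gives $\|\mu_g\|^2\asymp D^2$. Most groups are clean, so

$$c\lambda(f)^2-Cr_1^2\le T(f)\le C\lambda(f)^2+Cr_1^2.$$

An early stop therefore implies $\lambda_*\lesssim r_1$. Otherwise, for large $A_1$,

$$T(f_0)\asymp\lambda(f_0)^2\asymp\lambda_*^2\gtrsim r_1^2.$$

Let $\hat v=\hat v^{(i)}(f_0)$ with $i\in\{3,4,5\}$. The blocks of $f_0$ contain $O(1)$ coordinates, each with $|\mu_l|\le\lambda_*$. Hence

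$$\langle\hat v,\mu\rangle=\lambda(f_0)\|\mu\|^2+O(\lambda_*+\tau D^2).$$

This has magnitude $\asymp\lambda_*D^2$, because $D_0$ is large and $\tau\lesssim r_1^2\lesssim r_1\lambda_*$.

Outside those blocks, (7) gives $|\hat v_l|\lesssim\lambda_*$. Inside them, $|\hat v_l\mu_l|\le\lambda_*$. Thus $\sum_l\hat v_l^2\mu_l^2\lesssim\lambda_*^2D^2$. Together with (8), these bounds give (3) after normalization. Finally, $Q\ge s_1^{-1/2}$ and $\tau Q=r_1^2/\lambda_*\lesssim r_1$.

*Case $s\ge s_1$.* By Lemma 4,

$$\big\|\mathcal H(\tilde Y\tilde Y^\top)-\|\mu\|^2\tilde\xi\tilde\xi^\top\big\|\lesssim D^2+nD+\sqrt{nJ}\lesssim nD^2(n^{-1}+D^{-1}+s^{-1/2}).$$

For large $n$, $D_0$ and $s_1$, comparing Rayleigh quotients gives $|\langle\hat u,\tilde\xi\rangle|\asymp\sqrt n$. Therefore

$$\sqrt nD^2\langle w,\mu\rangle=\|\mu\|^2\langle\hat u,\tilde\xi\rangle+O(\sqrt nD)$$

yields the first condition in (3). The second follows from $\|w\|_\infty\le D^{-2}$. The third follows from the bound on $\|\tilde Y\|$. ∎

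**Proof of Proposition 5.** Put $\gamma_g=\langle w_g^{(3)},\mu\rangle$. Lemma 3 gives $|\gamma_g|\asymp1$. By (7) and $\tau Q\lesssim r_1$, every group clean for $f$ satisfies

$$L_g(f)=\gamma_g\lambda(f)+O(r_1).$$

So $\operatorname{med}_g|L_g(f)|$ lies between $c|\lambda(f)|-Cr_1$ and $C|\lambda(f)|+Cr_1$. An early stop implies $\lambda_*\lesssim r_1$. Otherwise, for large $A_2$, we have $\nu\asymp|\lambda(f_1)|\asymp\lambda_*\ge cA_2r_1$. For a group clean for both $f$ and $f_1$, it follows that

$$\frac{L_g(f)}{L_g(f_1)}=\frac{\lambda(f)}{\lambda(f_1)}+O(r_1/\lambda_*).$$

All but $4B<H/2$ groups have this property. Take the median and multiply by $\nu$. ∎

**Proof of Proposition 6.** By (1), the map from two thresholds and a correlation to the means of $(I_j,I_{j'},I_e)$ has a Lipschitz inverse on our parameter range. An error bound for these means thus gives the same bound, up to a constant, for the correlations.

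After an early stop, (2) gives $\hat m(f)=\mathbb E[f\mid Z=k]+O(r_1)$ for both classes. Both conclusions then follow from (1). Assume from now on that there was no early stop.

Let $x_\pm\in\mathcal X_\pm$ be the two values $\xi_k/\omega$, and label the classes accordingly. With $\kappa=\mathbb E\xi^3=\xi_1+\xi_2$, put

$$\psi(x)=(x-x_+)(x-x_-)=x^2-\kappa x/\omega-1/\omega^2.$$

Let $\ell_e$ be the affine function whose value at $x_\pm$ is the covariance of $I_j$ and $I_{j'}$ in class $\pm$. Proposition 5 and (2) give, uniformly for $|x|\le A_3$,

$$\hat q_e(x)=\ell_e(x)-\omega^2\lambda(I_j)\lambda(I_{j'})\psi(x)+O(r_1).\tag{9}$$

Indeed, the error-free quadratics on the two sides agree at $x_\pm$ and have the same leading coefficient. The intervals $\mathcal X_\pm$ are bounded and separated, so (1) also gives

$$\max_\pm|\ell_e(z_\pm)|\asymp\bar\sigma_e\qquad\text{for all }z_\pm\in\mathcal X_\pm.\tag{10}$$

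*The cells.* At $x_\pm$, pairs from different blocks have $|\hat q_e|\le A_4r_1$. So the search in Step 3(a) is feasible.

Let $S$ contain the $2B$ items with the largest $|\lambda(I_j)|$. Fix a sign and an item $j\in S$. This item has at most $B-1$ block mates and at most $B-1$ neighbors in the graph defining $x'_\pm$. Some other $j'\in S$ is neither. For this pair, (9) gives

$$|\lambda(I_j)\lambda(I_{j'})\psi(x'_\pm)|\lesssim r_1.$$

By the choice of $S$, the same bound holds for every pair outside $S$. For large $A_5$, (9) and (10) now have two consequences.

1. Two items outside $S$ and in different cells have $\bar\sigma_e\lesssim r_1$.
2. Every edge of $\Gamma$ between different blocks touches $S$.

Since $A_5\ge A_4$, the graph $\Gamma$ has degree less than $2B$. So at most $4B^2$ edges join different blocks, and the cells have bounded size.

*Residual dependence.* Call $g\in[H]$ *good* if groups $2g-1$ and $2g$ avoid $S$, the blocks of $f_1$, and, when $s<s_1$, the blocks of $f_0$. At most $6B<H/2$ indices are not good.

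Fix a good $g$, and write $w=w^{(4)}_{2g-1}$ and $w'=w^{(5)}_{2g}$. By Lemma 3, $\gamma=\langle w,\mu\rangle$ and $\gamma'=\langle w',\mu\rangle$ have magnitude $\asymp1$. We have

$$\operatorname{Cov}(U_g,U_g'\mid Z=k)=w^\top\mathbf C_kw',$$

where $\mathbf C_k$ is the cross-covariance of the two groups in class $k$. It has $O(1)$ nonzero entries in each row and column, all of size $O(r_1)$. Hence $\|\mathbf C_k\|\lesssim r_1$.

We claim that, outside an event of probability $\alpha/4$, all good indices satisfy

$$|w^\top\mathbf C_kw'|\lesssim\beta:=r_1(1+Q^2/\sqrt N).\tag{11}$$

For $s\ge s_1$, this follows from (3). For $s<s_1$, condition on folds 1, 2, 3, 6 and the groupings. Then $w$ and $w'$ are independent. On the two groups, $\hat v^{(i)}(f_0)$ has mean $\lambda(f_0)\mu$ and covariance at most $Cn^{-1}(I+\mu\mu^\top)$. Since $\lambda_*^2\gtrsim1/N$ and $J\gtrsim N$,

$$\|\mathbb E[ww^\top]\|_F\lesssim D^{-2}+\frac{\sqrt J}{ND^4\lambda_*^2}=D^{-2}+\frac{Q^2}{\sqrt J}\lesssim1+\frac{Q^2}{\sqrt N}.$$

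The same holds for $w'$. Markov's inequality proves (11), because

$$\mathbb E(w^\top\mathbf C_kw')^2\le\|\mathbf C_k\|^2\,\|\mathbb E[ww^\top]\|_F\,\|\mathbb E[w'w'^\top]\|_F.$$

*Calibration.* For good $g$, the statistic $f_1$ is independent of $(U_g,U'_g)$ given $Z$. Therefore

$$\operatorname{Cov}(U_g,U_g')=\gamma\gamma'+O(\beta),\qquad\operatorname{Cum}(f_1,U_g,U_g')=\lambda(f_1)\{\kappa\gamma\gamma'+O(\beta)\},$$

$$\operatorname{Cov}(f_1,U_g)\operatorname{Cov}(f_1,U'_g)=\lambda(f_1)^2\gamma\gamma'.$$

So the population version of $\hat h_g$ equals $\gamma\gamma'\psi+O(\beta)$ on $\mathcal X_\pm$. If $\delta_3=1$, then $\kappa=0$, and this remains true without the linear term.

The centered variables $U_g,U'_g$ have sub-Gaussian norm $O(Q)$. By Chebyshev's inequality, outside another event of probability $\alpha/4$, the three coefficients of each such $\hat h_g$ have sampling errors of order at most

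$$\frac{Q^2}{\sqrt N},\qquad\frac{Q^2}{\lambda_*\sqrt N},\qquad\frac{Q}{\lambda_*\sqrt N}.$$

The last bound uses $Q/\sqrt N\lesssim r_1\lesssim\lambda_*$. The middle error is absent if $\delta_3=1$. Substituting the value of $Q$ gives $\hat h_g=\gamma\gamma'\psi+O(\mathsf e)$, where

$$\mathsf e=\begin{cases}r_1+(r_2/\lambda_*)^d,&s<s_1,\\r_1/\lambda_*,&s\ge s_1.\end{cases}$$

Most indices are good, so $\operatorname{med}_g|\hat h_g|$ lies between $c|\psi|-C\mathsf e$ and $C|\psi|+C\mathsf e$. Comparing $\hat x_\pm$ with $x_\pm$ gives $|\psi(\hat x_\pm)|\lesssim1\wedge\mathsf e$. Since $1\wedge z^d\le z\wedge z^2$ for $z\ge0$, we conclude that

$$\lambda_*|\psi(\hat x_\pm)|\lesssim r_1+r_2,\qquad\lambda_*^2|\psi(\hat x_\pm)|\lesssim r_1+r_2^2.\tag{12}$$

*Conclusion.* The other root of $\psi$ is bounded away from $\hat x_\pm$, so $|\hat x_\pm-x_\pm|\lesssim|\psi(\hat x_\pm)|$. By the first bound in (12), $\hat m_{\hat x_\pm}(f)$ estimates the mean of $f$ in class $\pm$ with error $O(r_1+r_2)$. This proves the estimation claim.

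By the second bound and (9),

$$\hat q_e(\hat x_\pm)=\ell_e(\hat x_\pm)+O(r_1+r_2^2)$$

for all pairs. By (10), the output graph has no edge between blocks and contains every pair with $\bar\sigma_e>C(r_1+r_2^2)$. Its components are therefore the true blocks. ∎

## C Proof of Lemmas

**Proof of Lemma 1.** Let $(x',b')$ be an independent copy of $(x,b)$. Gaussian integration gives

$$1+\chi^2=\mathbb E\exp\big(v'\langle x,x'\rangle\langle b,b'\rangle\big)=\mathbb E\big(1-v'^2\langle x,x'\rangle^2\big)^{-p/2}.$$

By (4), $v'|\langle x,x'\rangle|\le8A^2s\le1/2$. The right side is thus at most $\mathbb E\exp(4s\langle x,x'\rangle^2/N)$.

The variable $V=\langle x,x'\rangle-\|m\|^2$ is a sum of independent centered terms bounded by $2A|m_i|+A^2$. These bounds have sum of squares at most $10A^4N$. By Hoeffding's lemma, $V$ is sub-Gaussian with that variance proxy. For small $s$,

$$\operatorname{KL}\le\log(1+\chi^2)\le\frac{8s\|m\|^4}{N}+\log\mathbb Ee^{8sV^2/N}\le\frac{8s\|m\|^4}{N}+C_As.\qquad∎$$

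**Proof of Lemma 2.** Condition on $\mathbf y$ throughout. Then $\zeta=t-\eta$ has independent, centered, bounded entries. We will simulate $W$ approximately from a weak Gaussian observation of $\zeta$.

*Step 1: Auxiliary observations.* Fix a large $\Lambda$, depending only on $\delta$, and suppose $\Lambda^2s\le1/2$. Put $\theta_0=h$ and, for $\ell\in[N]$,

$$\varphi_\ell^2=\Lambda vN\theta_{\ell-1}^2,\qquad\theta_\ell^2=\Lambda^2s\,\theta_{\ell-1}^2.$$

Then

$$\theta^2:=\sum_{\ell=1}^N\theta_\ell^2\le2\Lambda^2sh^2\le h^2,\qquad\theta_N^2\le2^{-N}.\tag{13}$$

With independent standard Gaussian vectors $g_\ell,g_\ell'$, define

$$u_\ell=\theta_\ell\zeta+g_\ell,\qquad z_\ell=\varphi_\ell b+g'_\ell,\qquad\mathcal O=(u_\ell,z_\ell)_{\ell\le N}.$$

Set

$$\hat t_1=\eta,\qquad\hat t_{\ell+1}=\theta_\ell u_\ell,\qquad\hat b_\ell=\mathbb E[b\mid z_1,\dots,z_\ell]-\mathbb E[b\mid z_1,\dots,z_{\ell-1}].$$

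Define the residuals $t^{(\ell)}=t-\sum_{l\le\ell}\hat t_l$ and $b^{(\ell)}=b-\sum_{l\le\ell}\hat b_l$. Telescoping gives

$$tb^\top-t^{(N)}b^{(N)\top}=\sum_{\ell=1}^N\big(\hat t_\ell b^{(\ell-1)\top}+t^{(\ell)}\hat b_\ell^\top\big).$$

Put

$$\Xi=\sqrt v\sum_{\ell=1}^N\Big(\frac{\hat t_\ell g_\ell'^\top}{\varphi_\ell}+\frac{g_\ell\hat b_\ell^\top}{\theta_\ell}\Big),\qquad F=\sqrt v\big(tb^\top-t^{(N)}b^{(N)\top}\big)+\Xi.$$

Both $b^{(\ell-1)}+g'_\ell/\varphi_\ell$ and $t^{(\ell)}+g_\ell/\theta_\ell$ are determined by $\mathcal O$. Hence $F$ is a function of $\mathcal O$, and it is the same function under both laws.

*Step 2: Completing the noise.* Given $(t,b)$, reveal $g_1',g_1,g_2',g_2,\dots$ in this order. Each of the $2N$ terms of $\Xi$ is conditionally centered Gaussian, with a covariance determined by the past. Viewing matrices as vectors in $\mathbb R^N\otimes\mathbb R^p$, these covariances sum to

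$$\mathcal K=v\sum_{\ell=1}^N\Big(\varphi_\ell^{-2}\,\hat t_\ell\hat t_\ell^\top\otimes I_p+\theta_\ell^{-2}\,I_N\otimes\hat b_\ell\hat b_\ell^\top\Big).$$

This is also a function of $\mathcal O$. By (4),

$$\|\mathcal K\|\le\frac{\|[\eta/h,u_1,\dots,u_{N-1}]\|^2}{\Lambda N}+\frac{\|[\hat b_1/\varphi_1,\dots,\hat b_N/\varphi_N]\|^2}{\Lambda p}.$$

The first matrix differs from $[0,g_1,\dots,g_{N-1}]$ by a matrix of norm $O(\sqrt N)$. The second has independent columns with laws $\mathcal N(0,c_\ell I_p)$, where $c_\ell\le1$. A standard Gaussian $a\times a'$ matrix has expected squared norm $O(a+a')$, and $N\le p$. Therefore $\mathbb E\|\mathcal K\|\le C/\Lambda$ for an absolute constant $C$.

Choose $\Lambda$ so that $\mathbb P(\|\mathcal K\|>1/2)\le\delta/4$. From now on, constants may depend on $\delta$. With new standard Gaussian matrices $G_1,G_2$, define

$$\tilde W=F+(I/2-\mathcal K)_+^{1/2}G_1+\Big[\sqrt v\,t^{(N)}b^{(N)\top}+G_2/\sqrt2\Big],\tag{14}$$

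where $(\cdot)_+$ denotes the positive part.

To compare $\tilde W$ with $W$, stop the sum $\Xi$ just before its accumulated covariance would exceed $1/2$ in norm. This decision depends only on the past. Denote the stopped sum and covariance by $\Xi^\circ$ and $\mathcal K^\circ$. Successive conditioning gives, for every matrix $x$,

$$\mathbb E\Big[\exp\big(\mathrm i\langle x,\Xi^\circ\rangle+\tfrac12\langle x,\mathcal K^\circ x\rangle\big)\,\Big|\,t,b\Big]=1.$$

Thus $\Xi^\circ+(I/2-\mathcal K^\circ)^{1/2}G_1+G_2/\sqrt2$ has conditional characteristic function $e^{-\|x\|_F^2/2}$. It is standard Gaussian and independent of $(t,b)$. When $\|\mathcal K\|\le1/2$, it equals $\tilde W-\sqrt v\,tb^\top$. Consequently $\operatorname{TV}(W,\tilde W)\le\delta/4$ under each law.

*Step 3: Removing the residual signal.* Let $\bar u=\sum_\ell\theta_\ell u_\ell/\theta$. Then $\bar u=\theta\zeta+g$ with $g$ standard Gaussian, and $\bar u$ is sufficient for $\zeta$ in $\mathcal O$.

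Given $\mathcal O$, the vector $b^{(N)}$ has law $\mathcal N(0,c'I_p)$ with $c'\le1$. It is conditionally independent of

$$t^{(N)}=\zeta-\theta\bar u+\theta_Nu_N.$$

The entries of $t^{(N)}$ are conditionally independent and lie within 4 of their conditional means, which we call $m_i$.

To bound these means, consider

$$\Psi_i(x,x')=\frac{\mathbb E[\zeta_ie^{x\zeta_i-x'\zeta_i^2}]}{\mathbb E[e^{x\zeta_i-x'\zeta_i^2}]}.$$

Its first and second derivatives are joint cumulants of the bounded variables $\zeta_i,\zeta_i^2$ under a tilted law, so they are uniformly bounded. Hence

$$\Psi_i(x,x')=x\operatorname{Var}(\zeta_i)+O(x^2+|x'|).$$

Since $\mathbb E[\zeta_i\mid\mathcal O]=\Psi_i(\theta\bar u_i,\theta^2/2)$, we obtain

$$\mathbb Em_i^2\lesssim\theta^2h'^2+\theta^4+\theta_N^2.$$

In particular, $\mathbb P(\|m\|^2>N)\lesssim\theta^2\lesssim s$. On the complementary event, apply Lemma 1 given $\mathcal O$, followed by Pinsker's inequality. By (13), replacing the bracket in (14) with $G_2/\sqrt2$ changes the law in total variation by at most

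$$C\sqrt s+C\sqrt{s/N}\;\mathbb E\|m\|^2\lesssim\sqrt s+\sqrt N\,\theta^2(h+h').$$

After this replacement, $\tilde W$ is generated from $\bar u$ by a Markov kernel common to both laws.

*Step 4: Comparing the scalar observations.* The density of $\bar u_i$ relative to $\mathcal N(0,1)$ is

$$\mathbb Ee^{\theta\zeta_ix-\theta^2\zeta_i^2/2}=\sum_{k\ge0}\frac{\theta^k\,\mathbb E\zeta_i^k}{k!}\mathrm{He}_k(x),$$

where $\mathrm{He}_k$ are the Hermite polynomials. By Jensen's inequality, this density is at least $e^{-1}$. The first moments agree under the two laws, and the second moments differ by at most $2h'$. Orthogonality bounds the $\chi^2$ divergence between the two laws of $\bar u_i$ by

$$e\sum_{k\ge2}\frac{\theta^{2k}(\mathbb E_0\zeta_i^k-\mathbb E_1\zeta_i^k)^2}{k!}\lesssim\theta^4h'^2+\theta^6.$$

Sum the corresponding Kullback–Leibler divergences over $i$ and apply Pinsker's inequality. The two laws of $\bar u$ are within $C\sqrt N\theta^2(h+h')$ in total variation.

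Combining Steps 2–4 with (13), the two laws of $W$ are within

$$\delta/2+C\sqrt s+Cs\sqrt Nh^2(h+h').$$

Take $s$ small enough that $C\sqrt s\le\delta/2$, and average over the common law of $\mathbf y$. ∎

**Proof of Lemma 3.** With $H'$ groups, $\langle w_g,\mu\rangle$ has mean $\langle w,\mu\rangle/H'$. The assigned sets have bounded size, so Cauchy–Schwarz bounds its variance by $C\sum_lw_l^2\mu_l^2\lesssim D^{-2}$. Apply Chebyshev's inequality and a union bound. ∎

**Proof of Lemma 4.** The first bound follows from Hoeffding's inequality. Now condition on the labels. The entries of $\tilde E\mu$ are independent with sub-Gaussian norm $O(D)$, so Bernstein's inequality gives the second bound.

For a fixed unit vector $x$,

$$x^\top\mathcal H(\tilde E\tilde E^\top)x=\sum_l\Big\{\Big(\sum_ix_i\tilde E_{il}\Big)^2-\sum_ix_i^2\tilde E_{il}^2\Big\}.$$

Grouped by blocks, this is a sum of at most $J$ independent centered variables with bounded sub-exponential norms. By Bernstein's inequality, it is $O(n+\sqrt{nJ})$ with probability at least $1-2e^{-3n}$. A union bound over a $1/4$-net of size $9^n$ proves the third bound.

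Finally, the diagonal entries of $\tilde E\tilde E^\top$ are $O(J)$. Thus $\|\tilde E\|^2\lesssim n+J$, and the fourth bound follows from $\|\tilde Y\|\le\|\tilde\xi\|\|\mu\|+\|\tilde E\|$. ∎
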